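# Efficient Bayesian Median Loss Estimation and the Existence of Bernstein–von Mises Priors

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine when a Bayesian median loss estimator can be efficient in the presence of an arbitrary nuisance parameter. For pathwise differentiable functionals of a dominated IID model, three statements are equivalent: some estimator is efficient at every distribution in the model; some sequence of priors has the Bernstein–von Mises property at every distribution; and the posterior median loss estimator of some sequence of priors is efficient at every distribution. In this generality the prior must be allowed to depend on the sample size. One prior suffices for smooth models indexed by a Banach space, when log-likelihoods and influence functions are bounded and two approximation errors decay polynomially. In particular, for a smooth integral functional of a positive $s$-Hölder density in dimension $d$, such as an average treatment effect with binary outcomes, one prior gives an efficient normal posterior whenever $s>d/4$. The priors are obtained non-constructively.

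*Key words:* Bernstein–von Mises theorem, efficiency, least favorable direction, median loss, posterior, semiparametric model

*2020 MSC:* 62G20, 62F15, 62C10

## 1. Introduction

A central conclusion of Wald's decision theory [24] is that little is lost, in terms of risk, by using only Bayes procedures. Yu and Clarke [26] study what happens when the posterior expectation of the loss is replaced by its median. For a parameter $\psi\in\mathbb R^k$ and data $X^n=(X_1,\dots,X_n)$, their *posterior medloss estimator* is

$$\delta_n=\arg\min_{a\in\mathbb R^k}\ \operatorname*{med}_{\Pi(\cdot\mid X^n)}|\psi-a|. \tag{1}$$

It is unchanged if the Euclidean distance is replaced by a continuous, strictly increasing function of it. We use the lower median, and allow any measurable $\delta_n$ that attains the minimum to within $1/n$.

Yu and Clarke prove that $\delta_n$ is efficient in regular parametric families. On this basis they prefer it to the least median of squares (LMS) and least trimmed squares (LTS) estimators. Their Remark 2 suggests a broader principle: that asymptotic normality of a Frequentist estimator should carry over to (1), even in quasi-likelihood and quantile regression. However, those problems, like the ones for which LMS and LTS were designed, leave the error distribution unspecified. The proof in [26] needs an asymptotically normal posterior, and with an infinite-dimensional nuisance parameter this is the main difficulty.

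To state the problem, let $X_1,X_2,\dots$ be IID from $P\in\mathcal P$, where $\mathcal P$ is dominated by a $\sigma$-finite measure $\mu$. Write $\mathbb G_nf=n^{-1/2}\sum_{i\le n}(f(X_i)-Pf)$. Let $\psi(P)$ have efficient influence function $\tilde\psi_P$, with covariance matrix $\Sigma_P$. An estimator $T_n$ is *efficient at $P$* if

$$\sqrt n\,(T_n-\psi(P))=\mathbb G_n\tilde\psi_P+o_P(1); \tag{2}$$

see [23, Lemma 25.23]. Priors $\Pi_n$ have the *Bernstein–von Mises (BvM) property at $P$* if the posterior is defined with probability tending to one and

$$\rho\Big(\Pi_n\big\{\sqrt n\,(\psi-\psi(P))\in\cdot\mid X^n\big\},\ N(\mathbb G_n\tilde\psi_P,\Sigma_P)\Big)\xrightarrow{P}0. \tag{3}$$

Here $\rho(Q,Q')=\sup|Qf-Q'f|$, the supremum being over $1$-Lipschitz functions with values in $[0,1]$. For scalar $\psi$ with $\Sigma_P>0$, (3) implies that equal-tailed credible intervals have their nominal Frequentist coverage in the limit.

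Natural priors can violate (3) in problems where (2) is easy to achieve. Examples are given by Diaconis and Freedman [10], Robins and Ritov [20], Rivoirard and Rousseau [19], and Ritov et al. [18]. Sufficient conditions for (3) are due to Bickel and Kleijn [2], Castillo [6], and Castillo and Rousseau [7], among others. They require the posterior to contract and the prior to be nearly invariant along a least favorable direction, and they must be checked prior by prior.

A simple example shows the gap between the two theories. Let $\psi=\int p^2$ for a density of smoothness $s$ on $[0,1]$. Efficient estimators exist when $s>1/4$ [3, 15]. A series prior with $D$ freely varying coefficients adds a term of order $D/n$ to $\int p^2$ and omits one of order $D^{-2s}$. Both can be $o(n^{-1/2})$ only if $s>1/2$. Accordingly, the white noise result of [7] for $1/4<s\le1/2$ has a shifted center. It is natural to ask whether such gaps come from the priors tried so far or from Bayes' rule itself.

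We show that they come from the priors. Under pathwise differentiability alone, (3) can be achieved at every $P$ by a sequence of priors exactly when (2) can be achieved at every $P$. Under further smoothness and rate conditions, a single prior achieves it.

The closest existence results that we know concern weaker conclusions. Ritov et al. [18, Section 7] obtain priors, depending on $n$, whose Bayes estimators attain minimax rates. Hoffmann, Rousseau and Schmidt-Hieber [13] give conditions under which sieve priors have optimal contraction rates. Müller and Norets [16] use a fixed point argument to choose a prior whose credible sets have a given coverage. These results do not give the limiting shape of the posterior.

Section 2 proves the equivalence. Section 3 gives the result for a single prior and applies it to integral functionals. Section 4 returns to the comparison with LMS and LTS.

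## 2. Main results

The argument has two parts. Around each $P$ we construct a local prior, spread along nearly least favorable directions, whose posterior is close to a target computed from the data alone. We then mix the local priors. Since they share the target, the mixture is also close to it, provided that the components which miss the target receive little posterior weight. Lemma 2 below chooses the mixing weights so that this holds at every $P$.

We will use the following facts about $\rho$. It metrizes weak convergence, is convex in each argument and translation invariant, is bounded by the total variation distance, and does not increase under coordinate projections.

Our first lemma is the continuity property behind [26, Theorem 1], with singular covariances allowed.

**Lemma 1.** *Let $Q_n\to N(0,\Sigma)$ weakly on $\mathbb R^k$, and let $a_n$ minimize $\operatorname{med}_{V\sim Q_n}|V-a|$ to within $o(1)$. Then $a_n\to0$. Consequently, (3) implies that $\delta_n$ is efficient at $P$.*

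*Proof.* Let $r_0$ be the median of $|V|$ under $N(0,\Sigma)$. For $r>r_0$, the limit gives mass greater than $1/2$ to $\{|v|<r\}$. Hence, for each $r>r_0$, eventually $Q_n\{|v-a_n|\le r\}\ge1/2$. So $a_n$ is bounded, and every limit point $a$ satisfies $N(0,\Sigma)\{|v-a|\le r_0\}\ge1/2$.

If $\Sigma=0$, this forces $a=0$. Otherwise the centered ball has mass exactly $1/2$. In an eigenbasis of $\Sigma$, setting one coordinate of $a$ to zero cannot reduce the mass of the ball, and doing so for the last nonzero coordinate increases it strictly. Again $a=0$.

For the final claim, take $Q_n$ to be the posterior law of $\sqrt n(\psi-\psi(P))-\mathbb G_n\tilde\psi_P$ and pass to almost surely convergent subsequences. □

Next we recall Ekeland's variational principle [11]. If $F$ is a lower semicontinuous function from a complete metric space to $[0,\infty]$, not identically infinite, then for each $\epsilon>0$ there is a point $c$ with $F(c)<\infty$ and $F(c')\ge F(c)-\epsilon\operatorname{dist}(c,c')$ for all $c'$.

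**Lemma 2.** *Let $I$ be any set. For each $l$ in a countable set, let $\mu_l$ be a measure, let $w_l,\eta_l>0$, and let $0\le b_{il}\le m_{il}$, $i\in I$, be measurable functions such that $M_{il}=m_{il}\mu_l$ is a probability measure. Suppose that*

$$a_i=\sum_l\frac{w_l}{\eta_l}\int b_{il}\,d\mu_l<\infty\qquad\text{for all }i\in I.$$

*Let $c^0\in\ell^1(I)$ be nonnegative with $\sum_ic_i^0a_i<\infty$, and let $\epsilon>0$. Then there is $c\ge c^0$ in $\ell^1(I)$ such that, with $b_{cl}=\sum_ic_ib_{il}$ and $m_{cl}=\sum_ic_im_{il}$,*

$$\sum_lw_l\,M_{il}\{b_{cl}>\eta_lm_{cl}\}\le a_i+\epsilon\qquad\text{for every }i\in I. \tag{4}$$

*Proof.* On the complete space $\{c\in\ell^1(I):c\ge c^0\}$, define

$$F(c)=\sum_lw_l\int(b_{cl}/\eta_l-m_{cl})_+\,d\mu_l.$$

Each summand is continuous, so $F$ is lower semicontinuous. Also $F(c^0)\le\sum_ic_i^0a_i<\infty$. Take $c$ from Ekeland's principle and put $f_l=b_{cl}/\eta_l-m_{cl}$. For $t>0$,

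$$(f_l+tb_{il}/\eta_l-tm_{il})_+\le(f_l)_+-\min\{(f_l)_+,\,tm_{il}\}+tb_{il}/\eta_l.$$

Increasing $c_i$ by $t$ lowers $F$ by at most $\epsilon t$. Therefore

$$\sum_lw_l\int\min\{(f_l)_+/t,\ m_{il}\}\,d\mu_l\le a_i+\epsilon.$$

Letting $t\downarrow0$ gives (4) by monotone convergence. □

Note that (4) holds also for those $i$ which receive no weight.

Now let $\psi_1,\psi_2,\dots$ be real functionals on $\mathcal P$. A finite list is covered by repetition. Write $\psi^k=(\psi_1,\dots,\psi_k)^T$, and use the same superscript for influence functions, covariances and estimators. We assume pathwise differentiability in the usual sense [23, Section 25.3].

**(D)** For each $P\in\mathcal P$ there are a linear space $\mathcal G_P\subset L^2(P)$ and functions $\tilde\psi_{j,P}$ in its closure with the following property. For every $g\in\mathcal G_P$ there is a path $P_{t,g}\in\mathcal P$, $0<t\le1$, such that, as $t\downarrow0$,

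$$\int\Big(\frac{\sqrt{p_{t,g}}-\sqrt p}{t}-\frac12g\sqrt p\Big)^2d\mu\to0,\qquad\frac{\psi_j(P_{t,g})-\psi_j(P)}t\to P[\tilde\psi_{j,P}\,g]\quad\text{for all }j.$$

**Theorem 1.** *Let $\mathcal P$ be dominated and let (D) hold. The following are equivalent.*

*(i) Each $\psi_j$ has an estimator that is efficient at every $P\in\mathcal P$.*

*(ii) There are countably supported priors $\Pi_n$ on $\mathcal P$ that have the BvM property for every $\psi^k$ at every $P\in\mathcal P$.*

*(iii) There are priors $\Pi_n$ on $\mathcal P$ under which the posterior medloss estimator of every $\psi^k$ is efficient at every $P\in\mathcal P$.*

**Remark 1:** The priors are proper and depend neither on the data nor on the true distribution. No entropy, testing or prior mass condition is imposed. The convergence in (2) may be arbitrarily slow and non-uniform in $P$.

**Remark 2:** The dependence on $n$ cannot be removed. The model $\{N(\theta,1):\theta\in\mathbb Q\}$ satisfies (D) for $\psi=\theta$, and the sample mean is efficient. A fixed prior has an atom $\theta_0$, and by Doob's theorem the posterior mass of $\theta_0$ tends to one under $N(\theta_0,1)$. Then (3) fails at $\theta_0$, as does (2) for $\delta_n$.

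*Proof.* Lemma 1 shows that (ii) implies (iii), and (iii) clearly implies (i). We assume (i), with estimators $T_n^k$, and prove (ii) in four steps.

**1. A common target.** Let $m=\lfloor\sqrt{n/2}\rfloor$, and compute $T^k_m$ on each of $2m$ disjoint blocks of size $m$. Let $\hat F_n^k$ be the empirical distribution of

$$\sqrt{m/2}\,\big(T_m^{k,(2r)}-T_m^{k,(2r-1)}\big),\qquad r=1,\dots,m.$$

Under $P$ these vectors are IID, and their law tends to $N(0,\Sigma_P^k)$. Chebyshev's inequality, applied to a countable convergence-determining class of bounded functions, gives

$$\rho\big(\hat F_n^k,N(0,\Sigma_P^k)\big)\xrightarrow{P}0. \tag{5}$$

**2. Local priors.** Fix $i=(P,k)$ with $k\ge k_0$, where $k_0$ is a large absolute constant. By (D) there is a vector $g=(g_1,\dots,g_q)^T$ of orthonormal elements of $\mathcal G_P$, with $0\le q\le k$, such that

$$\tilde\psi_P^k=Ag+e,\qquad A=P[\tilde\psi_P^kg^T],\qquad P|e|^2\le\exp(-2k^2).$$

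Consider the auxiliary experiment $S\sim\gamma$, $Y\mid S\sim N(S,I_q)$. Let $f_\gamma$ be the density of $Y$, let $\phi$ be the standard normal density, and put

$$D_\gamma(y)=\rho\big(\mathcal L(A(S-y)\mid Y=y),\ N(0,AA^T)\big).$$

We claim that some finitely supported $\gamma$ satisfies

$$\Pr\{D_\gamma(Y)\ge1/(2k)\}\le\tfrac12\exp(-k^2),\qquad f_\gamma(y)\ge k^{-5k}\phi(y)\ \text{ for }|y|\le k. \tag{6}$$

First take $\gamma_0=N(0,(\tau^2-1)I_q)$ with $\tau=k^4$. Then $Y\sim N(0,\tau^2I_q)$, so $f_{\gamma_0}\ge k^{-4k}\phi$. Given $Y=y$, the law of $S-y$ is $N(-y/\tau^2,(1-\tau^{-2})I_q)$. Its total variation distance from $N(0,I_q)$ is at most $(|y|+k)/\tau^2$. Thus $D_{\gamma_0}(Y)\ge1/(2k)$ forces $|Y/\tau|\ge k^3/4$, which has probability at most $\frac14\exp(-k^2)$.

Now let finitely supported laws $\gamma$ tend weakly to $\gamma_0$. Then $D_\gamma\to D_{\gamma_0}$ pointwise, and $f_\gamma\to f_{\gamma_0}$ locally uniformly and in $L^1$. The reverse Fatou lemma gives (6).

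Put $P_{n,s}=P_{n^{-1/2},\,s^Tg}$. Let $\nu_{i,n}$ be the law of $P_{n,S}$ for $S\sim\gamma$. Under this prior, let $M_{i,n}$ be the marginal law of $X^n$, with density $m_{i,n}$. For $l\ge1$, let $Q_{i,n}^l$ be the posterior law of $\sqrt n(\psi^l-T_n^l)$.

**3. Behavior of the local posteriors.** Set $Y_n=\mathbb G_ng$ and $E_n=\mathbb G_ne$, centered under $P$. For each of the finitely many values of $s$, [23, Lemma 25.14], (D) and (2) give

$$\log\frac{dP_{n,s}^n}{dP^n}=s^TY_n-\tfrac12|s|^2+o_P(1),\qquad\sqrt n\big(\psi^k(P_{n,s})-T_n^k\big)=A(s-Y_n)-E_n+o_P(1).$$

So the posterior weights of the values $s$ differ by $o_P(1)$ from those in the auxiliary experiment at $Y=Y_n$. Also $\Sigma_P^k=AA^T+Pee^T$. With (5), this yields

$$\rho(Q_{i,n}^k,\hat F_n^k)\le D_\gamma(Y_n)+|E_n|+\exp(-k^2)+o_P(1).$$

By contiguity, the remainder also tends to zero under $M_{i,n}$. Since $P[eg^T]=0$, Le Cam's third lemma shows that under $M_{i,n}$ the law of $Y_n$ tends to that of $Y$, and the law of $E_n$ tends to $N(0,Pee^T)$. The latter gives mass at most $16k^2\exp(-2k^2)$ to $\{|v|\ge1/(4k)\}$. As $D_\gamma$ is continuous, (6) gives

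$$\limsup_nM_{i,n}\{\rho(Q_{i,n}^k,\hat F_n^k)>1/k\}\le\exp(-k^2). \tag{7}$$

Moreover, the likelihood ratio of $M_{i,n}$ to $P^n$ is $f_\gamma(Y_n)/\phi(Y_n)+o_P(1)$, and $P^n\{|Y_n|>k\}\le1/k$. Hence, for any events $B_n$,

$$\limsup_nP^n(B_n)\le\frac1k+2k^{5k}\limsup_nM_{i,n}(B_n). \tag{8}$$

**4. Mixing.** Fix $n\ge2$ and let $I$ be the set of all pairs $(P,k)$. The family $\{M_{i,n}:i\in I\}$ is dominated. By the Halmos–Savage lemma [12], it is therefore dominated by a countable mixture $\sum_ic_i^0M_{i,n}$ of its members. Apply Lemma 2 with this $c^0$, with $\epsilon=1/n$, and with

$$m_{il}=m_{i,n},\qquad b_{il}=m_{i,n}\,1\{\rho(Q_{i,n}^l,\hat F_n^l)>1/l\},\qquad\eta_l=\frac1l,\qquad w_l=\frac{\exp(-l^2)}l$$

for $l\ge1$. Write $a_{i,n}\le1$ for the resulting $a_i$, and define

$$\Pi_n=\sum_ic_i\nu_{i,n}\Big/\sum_ic_i.$$

If $l\le k$, then $\rho(Q_{i,n}^l,\hat F_n^l)>1/l$ implies $\rho(Q_{i,n}^k,\hat F_n^k)>1/k$. So, for $i=(P,k)$, (7) gives

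$$\limsup_na_{i,n}\le\exp(-k^2)\sum_{l\le k}\exp(-l^2)+\sum_{l>k}\exp(-l^2)\le2\exp(-k^2).$$

Let $B_{n,l}=\{b_{cl}>m_{cl}/l\}\cup\{m_{cl}=0\}$. The second set is null under every $M_{i,n}$. By (4) and (8),

$$\limsup_nP^n(B_{n,l})\le\frac1k+4l\,k^{5k}\exp(l^2-k^2).$$

The left side does not depend on $k$, so it is zero.

The posterior under $\Pi_n$ is the mixture of the local posteriors with weights $c_im_{i,n}/m_{cl}$. Outside $B_{n,l}$, the components farther than $1/l$ from $\hat F_n^l$ have total weight at most $1/l$. By convexity, the posterior law of $\sqrt n(\psi^l-T_n^l)$ is then within $2/l$ of $\hat F_n^l$. The same bound holds for the first $k$ coordinates when $k\le l$. Since $l$ is arbitrary, (5) and (2) give (3). □

## 3. Asymptotics for a single prior

The local priors in Section 2 suit only one sample size. Remark 2 shows that more structure is needed for a prior that suits all of them.

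Let $\mathcal P=\{P_\theta:\theta\in\mathcal B\}$, where $\mathcal B$ is a Banach space. Write $\ell_\theta=\log p_\theta$, and let $\psi:\mathcal B\to\mathbb R^k$ with $k$ fixed.

**Theorem 2.** *Suppose*

1. *The map $\theta\mapsto\ell_\theta$, into the bounded measurable functions with the supremum norm, has three Fréchet derivatives that are bounded on balls.*
2. *There are functions $\tilde\psi_\theta$ with $P_\theta\tilde\psi_\theta=0$ and $\frac{d}{dt}\psi(\theta+th)|_{t=0}=P_\theta[\tilde\psi_\theta\,\dot\ell_\theta h]$ for all $\theta,h\in\mathcal B$. The map $\theta\mapsto\tilde\psi_\theta$ is bounded and Lipschitz on balls, in the supremum norm.*

*Suppose also that there are estimators $T_n$ and, for each $R$, a constant $L$, such that whenever $\|\theta\|\le R$:*

3. *For $0<\delta\le1/2$, each coordinate of $\tilde\psi_\theta$ is within $\delta$ in $L^2(P_\theta)$ of a score $\dot\ell_\theta h$ with $\|h\|\le\delta^{-L}$.*
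4. *For all $n$, $P_\theta^n\{|\sqrt n(T_n-\psi(\theta))-\mathbb G_n\tilde\psi_\theta|>n^{-1/L}\}\le Ln^{-1/L}$.*

*Then there is one prior $\Pi$, carried by a $\sigma$-compact subset of $\mathcal B$, with the following property. For every $R$ there are $\kappa_n\to0$ and $C$ such that, for all $\|\theta\|\le R$, the distance in (3) exceeds $\kappa_n$ with $P_\theta^n$-probability at most $C\exp(-(\log n)^2)$. In particular, at every $\theta$ the BvM property holds almost surely and the posterior medloss estimator is efficient.*

**Remark 3:** Condition 3 does not require the least favorable direction to lie in $\mathcal B$. Condition 4 is efficiency with a polynomial remainder, however small the exponent. The local priors below are random walks that repeatedly update their approximation to the least favorable direction. They resemble a discretization of the universal least favorable submodels of van der Laan and Gruber [22].

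*Proof.* Put $\lambda=\log n$. In Steps 1–3 we fix an integer $R\ge2$ and take $n$ large. Constants may depend on $R$, and all bounds are uniform over the ball of radius $R$. We write $O^*(u)$ for a quantity bounded by $C\lambda^Cu$.

**1. A target that rarely fails.** Divide the data into $K=\lceil\lambda^{10}\rceil$ blocks of size $m=\lfloor n/K\rfloor$, and compute $T_m$ on each. Working coordinatewise, clip the block estimates to within $4\lambda^2/\sqrt m$ of their median. Let $T_n^*$ be the average of the clipped values.

Let $W_r$ be $m^{-1/2}$ times the sum of $\tilde\psi_\theta$ over block $r$. Call the block bad if $|\sqrt m(T_m-\psi(\theta))-W_r|>m^{-1/L}$. The probability of $\lambda^2$ or more bad blocks is at most $(KLm^{-1/L})^{\lambda^2}\le\exp(-c\lambda^3)$. By Hoeffding's inequality, $\max_r|W_r|\le\lambda^2$ except with probability $\exp(-c\lambda^4)$.

Outside these events, the median is within $2\lambda^2/\sqrt m$ of $\psi(\theta)$ and no good block is clipped. For a bad block, the normalized error of the clipped estimate differs from $W_r$ by $O(\lambda^2)$. Hence

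$$\big|\sqrt n(T_n^*-\psi(\theta))-\mathbb G_n\tilde\psi_\theta\big|\le C\Big(\sqrt K\,m^{-1/L}+\frac{\lambda^4}{\sqrt K}+\frac K{\sqrt n}\Big)\le\frac C\lambda. \tag{9}$$

Define $\hat F_n$ from $T_n$ as in the proof of Theorem 1. By condition 4 and the Lindeberg theorem, the argument for (5) applies along every sequence $\theta_n$ in the ball for which $\Sigma_{\theta_n}$ converges. So the expectation of $\rho(\hat F_n,N(0,\Sigma_\theta))$ tends to zero uniformly. The bounded differences inequality then gives

$$\rho\big(\hat F_n,N(0,\Sigma_\theta)\big)\le\kappa_n' \tag{10}$$

for constants $\kappa'_n\to0$, except with probability $\exp(-c\lambda^3)$.

**2. Local priors.** Given $\theta^\circ$ in the ball and $j\ge1$, apply condition 3 with $\delta=8^{-j}$. Diagonalize the Gram matrix of the resulting $k$ scores, discard the eigenvalues below $\delta^2$, and normalize. This gives directions $h(\theta^\circ,j)=(h_1,\dots,h_q)$, with $0\le q\le k$, of norm at most $\sqrt k\,8^{j(L+1)}$. Their scores are orthonormal in $L^2(P_{\theta^\circ})$, and each coordinate of $\tilde\psi_{\theta^\circ}$ is within $2\cdot8^{-j}$ of the span of these scores.

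Let $\epsilon_j=\exp(-2^j)$, and choose $j_0\ge1$ so that

$$\sum_{j\ge j_0}k^{3/2}\epsilon_j8^{j(L+2)}\le1.$$

Let $U_j\in\mathbb R^k$ be independent vectors whose coordinates are independent, with density proportional to $\exp(-|u|)$ on $[-8^j,8^j]$. For $\|\theta\|\le R-1$, put $\theta_j=\theta$ when $j<j_0$, and otherwise

$$\theta_j=\theta_{j-1}+\epsilon_j\sum_{r\le q}U_{j,r}h_r,\qquad(h_1,\dots,h_q)=h(\theta_j^\circ,j). \tag{11}$$

Here $\theta_j^\circ$ is the first point within $\epsilon_j$ of $\theta_{j-4}$ in a fixed finite $\epsilon_j$-net of the range of $\theta_{j-4}$. By induction, this range lies in the ball of radius $R$ and in a finite-dimensional subspace, so the net exists. The walk converges uniformly to a limit $\vartheta$ with relatively compact range.

Let $\nu_\theta$ be the law of $\vartheta$. Under this prior, let $M_{\theta,n}$ be the marginal law of $X^n$, with density $m_{\theta,n}$.

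From now on, $j=j(n)$ is the index with $n^{-1/4}\le\epsilon_j<n^{-1/8}$. Then $8^j$ is of order $\lambda^3$, and the steps from $j+4$ onward have total norm $O^*(n^{-2})$. If all coordinates of $U_{j_0},\dots,U_{j+3}$ are at most $n^{-2}$ in absolute value, then $\|\vartheta-\theta\|\le1/n$. This event has probability at least $\exp(-C\lambda\log\lambda)$. By condition 1, therefore,

$$m_{\theta,n}(x^n)\ge\exp(-\lambda^2)\prod_{i\le n}p_\theta(x_i)\qquad\text{for all }x^n. \tag{12}$$

**3. Behavior of the local posteriors.** Condition on $\Xi=(U_i)_{i\ne j}$. Because of the lag in (11), $\Xi$ determines the directions used in steps $j,\dots,j+3$. Write $h=h(\theta_j^\circ,j)$ and $t=\epsilon_j(U_{j,1},\dots,U_{j,q})^T$. Then

$$\vartheta=\vartheta(t)=\zeta+t^Th+O^*(n^{-2}),$$

uniformly in $t$, where $\zeta$ depends only on $\Xi$. The conditional model is thus parametric. Let $Q_{\theta,\Xi,n}$ be the posterior law of $\sqrt n(\psi-T_n^*)$ in this model.

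Draw $\Xi$ and $t_0$ from the prior, and then draw the data from $\theta'=\vartheta(t_0)$. We have

$$\|\theta'-\theta_j^\circ\|=O^*(\epsilon_{j-3})=O^*(n^{-1/64}).$$

Put $g=\dot\ell_{\theta'}h$, $A=P_{\theta'}[\tilde\psi_{\theta'}g^T]$ and $e=\tilde\psi_{\theta'}-Ag$. Conditions 1 and 2 transfer the properties of $h$ from $\theta_j^\circ$ to $\theta'$:

$$P_{\theta'}gg^T=I_q+O^*(n^{-1/64}),\qquad\|e\|_{L^2(P_{\theta'})}\le C\lambda^{-3},\qquad AA^T=\Sigma_{\theta'}+O(\lambda^{-3}).$$

The functions $g$, $e$ and $\ddot\ell_{\theta'}(h_r,h_{r'})$ have supremum norm $O^*(1)$. Differentiating $\int p_\theta\,d\mu=1$ shows that $g$ has mean zero and that the matrix $\ddot\ell_{\theta'}(h,h)$ has mean $-P_{\theta'}gg^T$.

Let $Y=\mathbb G_ng$, centered under $\theta'$. By Bernstein's inequality and the tail of $U_j$, with joint probability at least $1-\exp(-c\lambda^3)$ we have (9) and (10) at $\theta'$, together with

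$$|Y|\le\lambda^2,\qquad|\mathbb G_ne|\le\frac1\lambda,\qquad\frac1n\sum_i\ddot\ell_{\theta'}(h,h)(X_i)=-I_q+O^*(n^{-1/64}),\qquad\max_r|U_{j,r}|\le\frac{8^j}2.$$

Work on this event, and set $s=\sqrt n(t-t_0)$. The range of $s$ contains $\{|s|\le n^{1/4}\}$, and on that whole range $|s|=O^*(n^{3/8})$. The cubic Taylor remainder of the log-likelihood is therefore $O^*(n^{-1/8})|s|^2$. The term $O^*(n^{-2})$ in $\vartheta(t)$ contributes $O^*(n^{-1})$. The log prior density differs from its value at $s=0$ by at most $Cn^{-1/4}|s|$. Up to a constant, the log posterior density of $s$ is thus

$$s^TY-\tfrac12|s|^2+\xi(s),\qquad|\xi(s)|\le n^{-1/65}(1+|s|^2).$$

With $v=s-Y$ we have $|\xi|\le n^{-1/65}(1+2\lambda^4+2|v|^2)$. By dominated convergence, the posterior law of $v$ tends to $N(0,I_q)$ in total variation, uniformly on the event.

By conditions 1 and 2, the derivative of $\psi$ is Lipschitz on balls. So, for $|v|\le\lambda^2$,

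$$\sqrt n\big(\psi(\vartheta(t))-\psi(\theta')\big)=As+O^*(n^{-1/2}).$$

Also, (9) gives $\sqrt n(T_n^*-\psi(\theta'))=AY+O(1/\lambda)$. The difference of these two quantities is $Av+O(1/\lambda)$. Using (10), we obtain constants $\kappa''_n(R)\to0$ such that, under the joint law of $\Xi$ and the data,

$$\Pr\{\rho(Q_{\theta,\Xi,n},\hat F_n)>\kappa''_n(R)\}\le\exp(-c\lambda^3). \tag{13}$$

**4. Mixing over all sample sizes.** For each $\theta\in\mathcal B$, construct $\nu_\theta$ with the least admissible $R$. By a diagonal argument, choose $\eta_n\to0$ with $\eta_n\ge1/\lambda$ such that, for each $R$, eventually $\eta_n\ge\kappa''_n(R)$. For all $n$ large enough that $T_n^*$ and $j(n)$ are defined, put

$$b_{\theta,n}(x^n)=E\Big[1\{\rho(Q_{\theta,\Xi,n},\hat F_n)>\eta_n\}\prod_{i\le n}p_\vartheta(x_i)\Big],$$

where the expectation is over the walk started at $\theta$, with the data fixed at $x^n$.

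Apply Lemma 2 with $I=\mathcal B$, with $n$ in the role of $l$, and with $w_n=\exp(2\lambda^2)$. By (13), $a_\theta$ is bounded on balls. Take $\epsilon=1$, let $c^0$ be the unit mass at $0$, and define

$$\Pi=\sum_\theta c_\theta\nu_\theta\Big/\sum_\theta c_\theta.$$

This is a countable mixture of compactly supported measures. By (4) and (12), uniformly on balls and for large $n$,

$$P_\theta^n\{b_{c,n}>\eta_nm_{c,n}\}\le\exp(\lambda^2)\,M_{\theta,n}\{b_{c,n}>\eta_nm_{c,n}\}\le C\exp(-\lambda^2).$$

Under $\Pi$, the posterior law of $\sqrt n(\psi-T_n^*)$ is a mixture of the conditional posteriors of Step 3. Those farther than $\eta_n$ from $\hat F_n$ have total weight $b_{c,n}/m_{c,n}$. Outside the displayed event, this law is therefore within $2\eta_n$ of $\hat F_n$. Now (9) and (10), applied at $\theta$, complete the proof. □

We next apply Theorem 2 to a class containing the example of Section 1. Let $X=(Z,V)$ take values in $[0,1]^d\times\{1,\dots,J\}$, and let $\mu$ be the product of Lebesgue and counting measure. Let $\mathcal B=C^s([0,1]^d)^J$, where $C^s$ is the Hölder space, and put $p_\theta=e^\theta/\int e^\theta d\mu$. For an infinitely differentiable $\Phi:(0,\infty)^J\to\mathbb R^k$, define

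$$\psi(\theta)=\int\Phi\big(p_\theta(z,1),\dots,p_\theta(z,J)\big)\,dz. \tag{14}$$

For $J=1$, this includes $\int p^2$ and the entropy. For $J=3$, let the three labels mean that a binary response is missing, observed to be $0$, or observed to be $1$. Then $\Phi(u)=(u_1+u_2+u_3)u_3/(u_2+u_3)$ gives the mean response when data are missing at random. The average treatment effect for a binary outcome, under unconfoundedness, arises in the same way with $J=4$.

**Corollary 1.** *For every functional (14) and every $s>d/4$, there is one prior on $\mathcal B$ for which the conclusions of Theorem 2 hold.*

*Proof.* We may take $\Phi$ scalar when checking the conditions. Here $\dot\ell_\theta h=h-P_\theta h$. The influence function is the centered version of $\nabla\Phi(p_\theta)$, viewed as a function of $(z,v)$. It belongs to $\mathcal B$, with norm bounded on balls. Conditions 1–3 follow.

For condition 4 we use the second order construction of Laurent [15]. On one half of the sample, let $\hat p$ be the projection estimator onto piecewise polynomials of degree $\lfloor s\rfloor$, using of order $n^{d/(2s+d)}$ dyadic cubes. By Bernstein's inequality, $r=p_\theta-\hat p$ satisfies $\|r\|_\infty=O^*(n^{-s/(2s+d)})$ with probability at least $1-1/n$. We condition on such a half sample. (If $\inf\hat p\le0$, the estimator is defined to be zero.)

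Let $\mathsf K$ be the corresponding projection in $L^2(\mu)$ for a finer dyadic partition into $D\asymp n^\alpha$ cubes, where

$$\max\{d/(4s),\ d/(2s+d)\}<\alpha<1.$$

Let $\mathsf H$ be multiplication by the matrix $\nabla^2\Phi(\hat p(z))$, and put $\mathsf S=\mathsf{HK}+\mathsf{KH}-\mathsf{KHK}$. This operator has bounded norm and rank $O(D)$. Since $\mathsf K\hat p=\hat p$,

$$\langle r,(\mathsf H-\mathsf S)r\rangle=\langle p_\theta-\mathsf Kp_\theta,\ \mathsf H(p_\theta-\mathsf Kp_\theta)\rangle=O(D^{-2s/d}).$$

Write $\hat P=\hat p\mu$. On the other half of the sample, let $\mathbb P'$ be the empirical measure. Let $U$ be the $U$-statistic whose kernel at $(x,x')$ is the integral of the kernel of $\mathsf S$ against $(\delta_x-\hat P)\otimes(\delta_{x'}-\hat P)$. Its mean is $\langle r,\mathsf Sr\rangle$. By the Hoeffding decomposition, its variance is $O(\|r\|_\infty^2/n+D/n^2)$. Set

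$$T'=\int\Phi(\hat p)\,dz+(\mathbb P'-\hat P)\nabla\Phi(\hat p)+U/2.$$

By Taylor's formula, the conditional root mean square of $T'-\psi(\theta)-\mathbb P'\tilde\psi_\theta$ is

$$O\big(\|r\|_\infty^3+D^{-2s/d}+\|r\|_\infty n^{-1/2}+D^{1/2}/n\big)=O(n^{-1/2-c})$$

for some $c>0$, because $s>d/4$. Exchange the halves and average the two estimates in proportion to their sizes. Chebyshev's inequality gives condition 4. □

## 4. A comparison with LMS, LTS, and other Bayesian estimators

The comparison in [26] gives the posterior medloss estimator a parametric family for the errors, which LMS and LTS do not need. Theorem 1 removes this advantage.

Consider $Y=\beta^TZ+U$, where $Z$ is bounded, has a known law, and $E[ZZ^T]$ is nonsingular. Let $U$ be independent of $Z$, with an unknown density $f$ that is symmetric and absolutely continuous, and has finite Fisher information $I(f)$.

**Corollary 2.** *In this model there are priors $\Pi_n$ on $(\beta,f)$ that have the BvM property for $\beta$ at every $(\beta,f)$, and for which*

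$$\sqrt n(\delta_n-\beta)\xrightarrow{\mathcal L}N\big(0,\ \{I(f)E[ZZ^T]\}^{-1}\big).$$

*Proof.* Take $\mathcal G_P$ to consist of the scores $-a^TZ\,(f'/f)(U)$ of the paths $(\beta+ta,f)$. Then (D) holds, with the influence function of the model in which $f$ is known. Bickel's adaptive estimator for regression with symmetric errors [1] satisfies (2) with this influence function at every $(\beta,f)$. Apply Theorem 1 and Lemma 1. □

So, without knowing $f$, the posterior medloss estimator can attain the information bound for known $f$. Under their usual regularity conditions, LMS converges at rate $n^{1/3}$ [14], and LTS converges at rate $n^{1/2}$ but is generally inefficient [9]. Chae, Kim and Kleijn [8] prove a BvM theorem for symmetric errors with explicit priors, under smoothness and tail conditions on $f$ that Corollary 2 does not need. The model also contains the symmetric location problem, in which Diaconis and Freedman [10] found Dirichlet priors with inconsistent posteriors.

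For the mean response and the treatment effect, the Gaussian process priors of Ray and van der Vaart [17] require a regression function of smoothness above $d/2$. Breunig, Liu and Yu [5] and Yiu et al. [25] correct the posterior after it is computed. Their second order remainder conditions also amount to $s>d/2$ when all nuisance functions have smoothness $s$. Corollary 1 reaches $s>d/4$ with an uncorrected posterior and a prior that depends on neither the data nor $n$. The threshold cannot be lowered in general. For $s<d/4$, neither $\int p^2$ nor the mean response can be estimated at rate $n^{1/2}$ uniformly on balls [4, 21].

These Bayesian methods do have an advantage over ours, in that they can be computed. Our priors depend on the model and on an efficient estimator, and Lemma 2 does not give their weights explicitly. The convergence in (3) is weak convergence, and we make no claim about total variation or about breakdown points. What the theorems settle is which limits Bayes' rule can attain: for differentiable functionals of a dominated IID model, efficient Frequentist estimation is possible exactly when some sequence of proper priors gives an efficient normal posterior and an efficient median loss estimator.
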